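# Testing the manifold hypothesis in latent structure networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in latent structure networks assumes that the latent positions of a random dot product graph lie on a curve or another low-dimensional manifold. We determine how accurately this assumption can be checked from one graph. Suppose the graph has $n$ nodes and average degree of order $\Delta\ge\log n$, and the manifold has dimension $k$ and smoothness $\beta\ge\max(2,3k/2)$. The smallest detectable mean distance from the latent positions to such a manifold has exact order
$$\Delta^{-1/2}n^{-1/4}+(\Delta\log n)^{-\beta/2}.$$
In dense graphs this is $n^{-3/4}$, far below the error $n^{-1/2}$ of an embedded node. Our test needs no knowledge of the manifold and no density on it. The matching lower bound holds even when the null distribution is completely known. For $\Delta\ge\sqrt n$ we also give a test statistic with a standard normal null limit.

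**Keywords:** network inference, random dot product graph, manifold learning, minimax testing, measurement error

## 1 Introduction

In a random dot product graph [2, 3], every node carries an unobserved vector, and inner products of these vectors determine the edge probabilities. A growing body of methodology supposes that the vectors lie on a low-dimensional manifold. Athreya et al. [4] introduced latent structure models, in which the manifold is a curve. Trosset et al. [5] learned an unknown curve for use in hypothesis tests. Acharyya et al. [1] used the learned curve to predict nodal responses, and Trosset and Priebe [6] extended the programme to higher dimensions and general decision problems.

In all of these works the manifold is a premise. The evidence for it in the *Drosophila* analysis of [1] is a matrix of scatterplots, and the validity test studied there concerns the regression slope, given the curve. Embedded positions form a band even when the premise is true, because each has an error of order $\Delta^{-1/2}$, where $\Delta$ is the order of the average degree. An error of this size is essentially unavoidable [7]. We ask whether the band has any width of its own, and how small a width can be detected.

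For exactly observed samples, Fefferman, Mitter and Narayanan [8] formulated and solved a version of this testing problem. Manifold estimation under additive Gaussian noise is studied in [9, 10, 11], among others. These results do not cover a graph, whose embedding errors are non-Gaussian, dependent, and vary with the latent position. For networks, [1] proposes a measurement error adjustment on a known curve and leaves unknown curves open. Bias corrections for regression coefficients appear in [12, 13]. We know of no earlier test of the latent manifold hypothesis with a separation guarantee, and of no lower bound.

We find the minimax separation rate, including its logarithmic factor, for every degree from $\log n$ to $n$. The result covers curves of bounded curvature and sufficiently smooth manifolds of any dimension. It also shows that, in the worst case, knowing the manifold does not improve the rate. The test is based on a measurement error correction that holds uniformly over all candidate manifolds.

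As an illustration, take a dense graph on the Hardy–Weinberg curve used in [1, 4, 5]. Treating the embedded points as exact observations guarantees detection only for widths of order $n^{-1/2}$. Our test detects widths of order $n^{-3/4}$ without being told the curve.

Several ingredients have precedents. Repeated measurements are a classical remedy for measurement error [14], and ours are out-of-sample embeddings [17]. Our correction is a graph analogue of a deconvolution kernel [15]. It is built from weighted star counts, which were used in [16] to estimate latent moments. The lower bounds adapt the mixture method [18] and the oscillating perturbations used in deconvolution [9].

Section 2 collects background, and Section 3 describes the problem and the test. Section 4 states the results for known and unknown manifolds. Section 5 discusses their limits. The proofs are in Section 6.

## 2 Background notations, definitions and results

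### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_{\min}$ for the smallest singular value. Let $\beta_0=\lceil\beta\rceil-1$. The Hölder norm $\|g\|_\beta$ is the maximum of $\sup_x\|D^jg(x)\|$ over $0\le j\le\beta_0$ and of the $(\beta-\beta_0)$-Hölder constant of $D^{\beta_0}g$.

Throughout, we fix integers $1\le k<d$ and numbers
$$\beta\ge\max(2,3k/2),\qquad L\ge1,\qquad 0<\kappa\le1 .$$
Constants $c,C>0$ depend only on these and on an error level $\alpha\in(0,1)$. They may change from line to line.

### 2.2 Preliminaries on random dot product graphs

Let $\mathcal F$ be the set of distributions $F$ on $\mathbb R^d$ such that $x^Tx'\in[0,1]$ for all $x,x'\in\operatorname{supp}F$ and $\mathbb E_F[xx^T]\succeq\kappa I$. Their supports lie in the unit ball.

**Definition 1 (Random dot product graph).** Let $F\in\mathcal F$ and $\rho\in(0,1]$. Draw $x_1,\dots,x_n$ independently from $F$. Given these, the symmetric hollow matrix $A$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(\rho x_i^Tx_j)$ for $i<j$. We denote the law of $A$ by $\mathbb P_F$.

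We treat $d$ and $\rho$ as known, and put
$$\Delta=n\rho,\qquad\sigma=\Delta^{-1/2}.$$
We always assume $\Delta\ge\log n$. The model of [1] has $\rho=1$.

**Definition 2 (Adjacency spectral embedding).** Let the diagonal matrix $S$ hold the $d$ eigenvalues of largest magnitude of an adjacency matrix, and let $U$ hold the corresponding orthonormal eigenvectors. The embedding is $\hat X=\rho^{-1/2}U|S|^{1/2}$.

**Theorem 1** (Theorem 5.2 of [19]). *Let $A$ be the adjacency matrix of an $m$-node graph with independent edges. If $m\max_{ij}\mathbb EA_{ij}\le\Delta$ and $\Delta\ge\log m$, then $\|A-\mathbb EA\|\le C\sqrt\Delta$ with probability at least $1-1/m$.*

### 2.3 Manifolds and thickness

**Definition 3 (Regular manifolds).** Let $\mathcal G(L)$ be the set of maps $g:\mathbb R^d\to\mathbb R^{d-k}$ with $\|g\|_\beta\le L$ and
$$|g(x)|+s_{\min}(Dg(x))\ge1/L\quad\text{for all }x.$$
The zero set $\mathcal M_g=g^{-1}(0)$, if nonempty, is a $k$-dimensional manifold. Put $\delta_g(x)=\min\{1,\operatorname{dist}(x,\mathcal M_g)\}$.

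Latent positions may occupy any subset of $\mathcal M_g$, so endpoints, gaps and atoms are allowed. Graphs of $C^\beta$ functions have this form, as shown in Section 6.1. Every compact embedded $C^\beta$ arc also lies in some $\mathcal M_g$ for large $L$, because a compactly supported smooth change of coordinates turns it into a graph.

**Definition 4 (Thickness).** The thickness of $F$ is
$$\theta_L(F)=\inf_{g\in\mathcal G(L)}\mathbb E_F\,\delta_g(x).$$

## 3 Model and Methodology

### 3.1 The testing problem

We observe $A$ and test
$$H_0=\{F\in\mathcal F:\ F(\mathcal M_g)=1\text{ for some }g\in\mathcal G(L)\}$$
against
$$H_1(\theta)=\{F\in\mathcal F:\ \theta_{4L}(F)\ge\theta\}.$$
As in [8], the alternative is separated from a somewhat larger class of manifolds than the null allows. The proofs work with any fixed factor greater than $1$ in place of $4$. The critical thickness will be
$$\tau=\tau_n=\Delta^{-1/2}n^{-1/4}+(\Delta\log n)^{-\beta/2}.$$

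### 3.2 Repeated measurements of a latent position

Take disjoint sets of nodes $V_0,V_1,\dots,V_6,V_*$, each of size $m=\lfloor n/8\rfloor$. Each node of $V_*$ will be located separately from its edges to each of $V_1,\dots,V_6$. The last two blocks are needed only in Theorem 4.

Given provisional positions $z_j$ for $j\in V_a$, define
$$G_a=\frac1m\sum_{j\in V_a}z_jz_j^T,\qquad w_j=\frac1{m\rho}G_a^{-1}z_j. \tag{1}$$
A pseudoinverse is used if $G_a$ is singular.

**Algorithm 1** WEIGHTS$(A,d,\rho)$

1. Embed the subgraph on $V_0$ as in Definition 2. Project each row onto the unit ball to obtain $z_l$, $l\in V_0$.
2. Compute $w_l$, $l\in V_0$, from (1).
3. For $j\in V_1\cup\dots\cup V_6$, set $z_j=\sum_{l\in V_0}A_{jl}w_l$.
4. Return the weights (1) for $a=1,\dots,6$.

For $i\in V_*$, the least squares embedding from block $a$ is $Z_i^a=\sum_{j\in V_a}A_{ij}w_j$.

### 3.3 The test

A nonlinear function of $Z_i^a$ is biased. For smooth $f$, we replace $f(Z_i^a)$ by
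$$\mathcal D_i^af=\Big[\prod_{j\in V_a}\big(1+A_{ij}\,w_j^T\nabla\big)f\Big](0). \tag{2}$$
The two agree when $f$ is affine. In general, (2) is the Taylor series of $f(Z_i^a)$ with every term that repeats an edge deleted.

Fix a real even kernel $K$ whose Fourier transform $\hat K$ is smooth, equals $1$ for $|\omega|\le1$, and vanishes for $|\omega|\ge2$. Write $K_r=r^{-d}K(\cdot/r)$ and $g_r=K_r*g$. Set
$$C_0=18d/\kappa,\qquad h=(432\beta C_0)^{1/2}\,\tau^{1/\beta}.$$

**Algorithm 2** TEST$(A,d,\rho,k,\beta,L,\kappa,C_1)$

1. Run Algorithm 1.
2. Define $Q(g)=\frac1m\sum_{i\in V_*}\langle\mathcal D_i^1g_h,\mathcal D_i^2g_h\rangle$.
3. Choose $\hat g\in\mathcal G(2L)$ with $Q(\hat g)\le\inf_{\mathcal G(2L)}Q+\tau^2$.
4. Compute $T=\frac1m\sum_{i\in V_*}\langle\mathcal D_i^3\hat g_h,\mathcal D_i^4\hat g_h\rangle$.
5. Reject $H_0$ if $T>C_1\tau^2$.

To make step 3 measurable, take the first qualifying member of a countable subset that is dense for locally uniform convergence.

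## 4 Main results

### 4.1 The case of known manifold

Our first result shows that thickness below order $\tau_n$ can be undetectable even when both hypotheses are single, known distributions.

**Theorem 2.** *There are $L_0,\kappa_0>0$, depending only on $d,k,\beta$, with the following property. Let $L\ge L_0$, $\kappa\le\kappa_0$ and $\alpha\in(0,1)$. There is $c>0$ such that, for all large $n$ and all $\Delta\in[\log n,n]$, some $F_0\in H_0$ and $F_1\in H_1(c\tau_n)$ satisfy*
$$\mathrm{TV}(\mathbb P_{F_0},\mathbb P_{F_1})\le\alpha .$$
*Moreover, $F_0$ is supported on one embedded $k$-dimensional cube, with a density bounded above and below.*

The two terms of $\tau_n$ have different sources. A width $\lambda$ increases a variance of order $\sigma^2$ by $\lambda^2$, and $n$ nodes reveal this only if $\lambda^2\gtrsim\sigma^2/\sqrt n$. Separately, a manifold oscillating at a frequency $q$ of order $\sqrt{\Delta\log n}$ is indistinguishable from the band that it sweeps out. Smoothness permits such a band to have width of order $q^{-\beta}$.

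### 4.2 The case of unknown manifold

Our main result attains this bound over the whole composite null.

**Theorem 3.** *For every $\alpha\in(0,1)$ there are $C_1,C_2$ such that, for all large $n$ and all $\Delta\in[\log n,n]$, Algorithm 2 satisfies*
$$\sup_{F\in H_0}\mathbb P_F(\text{reject})\le\alpha,\qquad\sup_{F\in H_1(C_2\tau_n)}\mathbb P_F(\text{accept})\le\alpha .$$

The proof has three main steps. First, the normalization (1) aligns the coordinate systems of the blocks to within $\sigma/\sqrt n$, so no rotation needs to be known. Second, (2) is nearly unbiased, and its variance stays manageable down to the scale $\sigma/\sqrt{\log n}$. Third, multiplying independent measurements cancels the noise variance, uniformly over the candidates $g$.

**Corollary 1.** *For $L\ge L_0$ and $\kappa\le\kappa_0$, the minimax sum of the two error probabilities for $H_0$ against $H_1(\theta_n)$ tends to $0$ if $\theta_n/\tau_n\to\infty$, and to $1$ if $\theta_n/\tau_n\to0$.*

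This follows at once from Theorems 2 and 3. The first term of $\tau_n$ dominates exactly when $\Delta^{\beta-1}(\log n)^\beta\ge\sqrt n$. For curves, smoothness beyond bounded curvature therefore brings no gain once $\Delta\ge\sqrt n/\log^2n$.

In denser graphs, the unspecified threshold $C_1$ can be replaced by a normal quantile. Let $I$ be a uniformly random subset of $V_*$ of size $m'$, where $n/\log n\le m'=o(n)$. With $\hat g$ from Algorithm 2, put $Y_i^a=\hat g(Z_i^a)$ and
$$T^*=\frac{2\sum_{i\in I}\langle Y_i^3,Y_i^4\rangle}{\big(\sum_{i\in I}\langle Y_i^3-Y_i^5,\,Y_i^4-Y_i^6\rangle^2\big)^{1/2}} .$$

**Theorem 4.** *Let $\Delta\ge\sqrt n$. Let $F_n\in\mathcal F$ have all inner products of support points in a fixed compact subinterval of $(0,1)$.*

*(A) If $F_n\in H_0$, then $T^*$ converges in distribution to $N(0,1)$.*

*(B) If $\theta_{4L}(F_n)\big/\big(\tau_n(n/m')^{1/4}\big)\to\infty$, then $T^*\to\infty$ in probability.*

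Since $n/m'$ may diverge arbitrarily slowly, this calibration costs an arbitrarily slowly growing factor in separation.

## 5 Conclusion

The premise of latent structure inference can be checked at a resolution much finer than that of the spectral embedding. We have found this resolution up to constants, and shown that it is the same for known and unknown manifolds in the worst case.

Several questions remain. Step 3 of Algorithm 2 is a nonconvex optimization, and we give neither an efficient implementation nor a numerical study. We do not determine the rate for $\beta<\max(2,3k/2)$ or for $\Delta<\log n$. The class $\mathcal F$ fixes the rank and bounds the smallest eigenvalue from below. Thickness that creates a new, weak eigenvalue is therefore outside our model. Finally, the correction (2) may be useful for the regression coefficients considered in [1], which we have not studied.

## 6 Appendix

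Throughout, $n$ is large, and all estimates are uniform in $F$ and $\Delta$.

### 6.1 Proof of Theorem 2

Fix $x_*$ with $|x_*|^2=1/2$, and let $e_1,e_2,\dots$ denote coordinate vectors. Define
$$\psi(t,v)=x_*+(t_1,\dots,t_k,\ t_1^2,\dots,t_1^{d-k+1})+ve_d .$$
Choose $b>0$ so small that $\operatorname{Re}[\psi(t,v)^T\psi(t',v')]\in[1/4,3/4]$ whenever all coordinates of the arguments, real or complex, have modulus at most $2b$. Let $t$ be uniform on $[-b,b]^k$, and let $\Theta$ be independent and uniform on $[0,2\pi]$.

The covariance matrix of $\psi(t,0)$ is positive definite. All distributions below are $o(1)$ perturbations of the law of $\psi(t,0)$, so they belong to $\mathcal F$ if $\kappa\le\kappa_0$.

**Null distributions.** Suppose $\|v\|_\beta\le1$. The points $\psi(t,v(t))-x_*$ lie on the graph of a map $f:\mathbb R^k\to\mathbb R^{d-k}$ with bounded $C^\beta$ norm, obtained by cutting off the polynomials outside the cube. Define, coordinatewise,
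$$g(x_*+(t,w))=\tanh(w-f(t)).$$
Then $\|g\|_\beta$ is bounded and $s_{\min}(Dg)\ge1-|g|^2$. Hence $g\in\mathcal G(L_0)$ for a suitable $L_0$, and the law of $\psi(t,v(t))$ is in $H_0$. Its density on the embedded cube is bounded above and below.

**Thick distributions.** Let $\Gamma_\lambda$ be the law of $\psi(t,\lambda\sin\Theta)$ conditioned on $t\in[-b/4,b/4]^k$. We claim that, for small $\lambda$,
$$\theta_{4L}(\Gamma_\lambda)\ge c\lambda. \tag{3}$$
For $\lambda/2\le|v|\le\lambda$, consider the points
$$p_0=\psi(t,v),\qquad p_l=\psi(t+\lambda e_l,v)\ \ (1\le l\le k),\qquad p_{k+1}=\psi(t,-v).$$
The matrix $E$ with columns $(p_l-p_0)/\lambda$, $1\le l\le k+1$, has $s_{\min}(E)\ge c$, by its block triangular form.

Suppose $g\in\mathcal G(4L)$ has $\delta_g(p_l)\le\varepsilon\lambda$ for every $l$. Taylor's formula gives $\|Dg(p_0)E\|\le C(\varepsilon+\lambda)$, while $s_{\min}(Dg(p_0))\ge1/(8L)$. The range of $E$ and the row space of $Dg(p_0)$ have dimensions summing to $d+1$, so they share a unit vector. This is a contradiction for small $\varepsilon$ and $\lambda$.

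Thus $\sum_l\delta_g(p_l)\ge\varepsilon\lambda$ for a fixed $\varepsilon>0$. Put $v=\lambda\sin\Theta$ and integrate over the event that $|v|\ge\lambda/2$ and that $t$ and all $t+\lambda e_l$ lie in the smaller cube. This event has probability at least $c$, and on it the law of each $p_l$ is dominated by $\Gamma_\lambda$. This proves (3).

**First construction.** Let $F_0$ be the law of $\psi(t,0)$ and $F_1$ the law of $\psi(t,\lambda\sin\Theta)$, where $\lambda=c'\sigma n^{-1/4}$. Since $F_1\ge4^{-k}\Gamma_\lambda$, its thickness is at least $c\lambda$.

Condition on the parameters $t$ of all nodes. Write $x_i$ for the null positions and $p_{ij}$ for the null edge probabilities, so that $p_{ij}(1-p_{ij})\ge\rho/16$. Under the alternative, $p_{ij}$ changes by
$$\eta_{ij}=\rho\,(v_i\,e_d^Tx_j+v_j\,e_d^Tx_i+v_iv_j),$$
where the $v_i$ are independent, centred, and bounded by $\lambda$. With an independent copy $\eta'$, the conditional chi-square divergence satisfies
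$$1+\chi^2=\mathbb E\prod_{i<j}\Big(1+\frac{\eta_{ij}\eta'_{ij}}{p_{ij}(1-p_{ij})}\Big)\le\mathbb Ee^\Lambda,\qquad\Lambda=\sum_{i<j}\frac{\eta_{ij}\eta'_{ij}}{p_{ij}(1-p_{ij})}.$$
We have $\mathbb E\Lambda=0$. Changing one of the $2n$ variables $v_i,v_i'$ changes $\Lambda$ by at most $C\Delta\lambda^2$. The bounded differences inequality gives
$$\mathbb Ee^\Lambda\le\exp(Cn\Delta^2\lambda^4)=\exp(Cc'^4).$$
For small $c'$, the total variation distance is therefore at most $\alpha$.

**Second construction.** For a small constant $\eta_0\le b$, put
$$\eta=\eta_0\sqrt{\log n/\Delta},\qquad q=\frac4{\eta_0}\sqrt{\Delta\log n},\qquad\lambda=\tfrac12q^{-\beta},\qquad\nu^2=\frac{b^2}{32\log n}.$$
The map $t\mapsto\lambda\sin(qt_1)$ has Hölder norm at most $1$. So the law $F_0$ of $\psi(t,\lambda\sin(qt_1))$ is in $H_0$. Define the entire function
$$\chi(z)=\int_{-b/2}^{b/2}(2\pi\nu^2)^{-1/2}e^{-(z-u)^2/(2\nu^2)}\,du .$$
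Obtain $F_1$ from $F_0$ by replacing the phase $qt_1$ with $\Theta$, with probability $\chi(t_1)$. Then $F_1\ge\frac124^{-k}\Gamma_\lambda$, so its thickness is at least $c\lambda$.

For real $s,s'$ we have $|\chi(s+\mathrm is')|\le e^{s'^2/(2\nu^2)}\chi(s)$. Hence, if $\eta_0$ is small,
$$|\chi(s+\mathrm is')|\le n^{1/2}\chi(s)\quad(|s'|\le\eta),\qquad\chi(\pm b)\le n^{-4}. \tag{4}$$

Fix all positions except one, anywhere in the two supports. If the remaining position is $x$, its adjacency row equals $a\in\{0,1\}^{n-1}$ with probability
$$\ell_a(x)=\prod_jp_j^{a_j}(1-p_j)^{1-a_j},\qquad p_j=\rho x^Tx_j .$$
This polynomial extends to complex $x$. We use $|z|\le\operatorname{Re}z+(\operatorname{Im}z)^2/(2\operatorname{Re}z)$, valid for $\operatorname{Re}z>0$. When every $\operatorname{Re}x^Tx_j\in[1/4,3/4]$, it gives
$$\sum_a|\ell_a(x)|=\prod_j(|p_j|+|1-p_j|)\le\exp(4\Delta|\operatorname{Im}x|^2).$$

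Take $x=\psi(t,\lambda\sin u)$, where $|\operatorname{Re}t_1|\le b$, $|\operatorname{Im}t_1|\le\eta$ and $|\operatorname{Im}u|\le1$. For small $\eta_0$, the last bound is at most $\exp(C\Delta(\eta^2+\lambda^2))\le Cn^{1/2}$. Expand
$$\ell_a(\psi(t,\lambda\sin u))=\sum_{l\in\mathbb Z}c_{a,l}(t)e^{\mathrm ilu}.$$
Shifting the contour in $u$ gives $\sum_a|c_{a,l}(t)|\le Cn^{1/2}e^{-|l|}$. By construction,
$$\int\ell_a\,d(F_0-F_1)=(2b)^{-k}\sum_{l\ne0}\int_{[-b,b]^k}\chi(t_1)\,c_{a,l}(t)\,e^{\mathrm ilqt_1}\,dt .$$

Move the $t_1$-contour to the other three sides of the rectangle of height $\eta\operatorname{sign}(l)$. On the horizontal side, $|e^{\mathrm ilqt_1}|\le e^{-q\eta}=n^{-4}$. On the vertical sides, $|e^{\mathrm ilqt_1}|\le1$ and $\chi(\pm b)\le n^{-4}$. With (4), this yields
$$\sum_a\Big|\int\ell_a\,d(F_0-F_1)\Big|\le Cn^{-3}.$$
Now change the law of the positions from $F_0$ to $F_1$ one node at a time. Given the other positions, each change affects only that node's row, which is independent of the remaining edges. Hence $\mathrm{TV}(\mathbb P_{F_0},\mathbb P_{F_1})\le Cn^{-2}$.

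For each $n$ and $\Delta$, use the construction corresponding to the larger term of $\tau_n$. ∎

### 6.2 Two geometric lemmas

**Lemma 1.** *Let $g\in\mathcal G(L)$ and $0<r\le1$.*

*(a) $\delta_g\le2L|g|$ everywhere.*

*(b) The set $\mathcal M_g\cap\{|x|\le3\}$ can be split into at most $Cr^{-k}$ sets of diameter at most $r$.*

*(c) On the unit ball, the class $\{\delta_g:g\in\mathcal G(L)\}$ has an $r$-net in the supremum norm of size at most $\exp(Cr^{-k/\beta})$.*

**Proof.** Part (a) is trivial at $x$ if $|g(x)|\ge1/(2L)$. Otherwise, solve $\dot\gamma=-Dg(\gamma)^+g(x)$ with $\gamma(0)=x$, where $+$ denotes the pseudoinverse. Along the solution, $g(\gamma(s))=(1-s)g(x)$, so $\|Dg^+\|\le2L$. The solution reaches $\mathcal M_g$ at $s=1$ after travelling at most $2L|g(x)|$.

At each point of $\mathcal M_g$, the Cauchy–Binet formula gives a maximal square submatrix of $Dg$ whose inverse has norm at most $C$. Since $Dg$ is Lipschitz, the implicit function theorem applies on neighbourhoods of a fixed size. Thus $\mathcal M_g\cap\{|x|\le3\}$ is covered by at most $C$ graphs contained in $\mathcal M_g$. Each is the graph of a function of $C^\beta$ norm at most $C$ over a cube in a coordinate $k$-plane, and the cubes can be taken from a fixed finite list. This proves (b).

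A $C^\beta$ ball on a $k$-dimensional cube has supremum norm entropy at most $Cr^{-k/\beta}$ [20, Theorem 2.7.1]. Approximating each graph proves (c). ∎

**Lemma 2.** *Suppose $\theta_{4L}(F)\ge\theta\ge n^{-3/4}$, and draw $m'\ge n/\log n$ independent points from $F$. With probability $1-o(1)$,*
$$\frac1{m'}\sum_i|g(x_i)|^2\ge c\theta^2\quad\text{for all }g\in\mathcal G(4L).$$

**Proof.** Put $t_l=2^l\theta/4$ and $\pi_l=2^{-5l/4}/4$ for $l\ge0$. For each $g$,
$$\theta\le\mathbb E\delta_g\le t_0+\sum_lt_l\,F(\delta_g>t_l).$$
Since $t_0+\sum_lt_l\pi_l<\theta$, some $l$ has $t_l<1$ and $F(\delta_g>t_l)\ge\pi_l$.

Approximate $\delta_g$ within $t_l/3$ by an element $\delta'$ of the net in Lemma 1(c). The set $\{\delta'>2t_l/3\}$ has probability at least $\pi_l$, and $\delta_g>t_l/3$ on it. By Chernoff's inequality, all sets arising in this way have empirical frequency at least $\pi_l/2$, except with probability
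$$\sum_{l:\,t_l<1}\exp\big(Ct_l^{-k/\beta}-m'\pi_l/8\big).$$
This is $o(1)$, because there are $O(\log n)$ terms, $k/\beta\le2/3$, and $m'\pi_l\ge c\,t_l^{-5/4}n^{1/16}/\log n$.

The empirical mean of $\delta_g^2$ is then at least $\pi_lt_l^2/18\ge c\theta^2$. Apply Lemma 1(a). ∎

### 6.3 Alignment of the repeated measurements

Let $\mathcal E$ be the $\sigma$-field generated by all latent positions and all edges not incident to $V_*$. Put $B_a=\rho\sum_{j\in V_a}w_jx_j^T$, so that $\mathbb E[Z_i^a\mid\mathcal E]=B_ax_i$.

**Lemma 3.** *On an $\mathcal E$-measurable event of probability at least $1-\alpha/4$, there is an $\mathcal E$-measurable matrix $B$ with singular values $1+o(1)$ such that, for $1\le a\le6$,*
$$\|B_a-B\|\le\frac{C\sigma}{\sqrt n},\qquad\rho\sum_{j\in V_a}|w_j|^2\le C_0\sigma^2,\qquad\rho\sum_{j\in V_a}|w_j|^4\le C\sigma^6 .$$

**Proof.** Let $X$ hold the positions in $V_0$, and let $A_0$ be the adjacency matrix of that block. With probability $1-o(1)$, we have $X^TX/m\succeq\kappa I/2$ and, by Theorem 1, $\|A_0-\rho XX^T\|\le C\sqrt\Delta$. The eigenvalues in $S$ are then at least $c\Delta$, and the others have magnitude at most $C\sqrt\Delta$.

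For $O_0=\sqrt\rho\,S^{-1/2}U^TX$, it follows that
$$\|O_0O_0^T-I\|\le C\sigma,\qquad\rho\|X-\hat XO_0\|^2=\rho\|(I-UU^T)X\|^2\le C\sqrt\Delta .$$
Thus $\hat X$ is within $o(\sqrt n)$ of an orthogonal transformation of $X$ in Frobenius norm. Projecting its rows onto the unit ball preserves this. Consequently $G_0\succeq\kappa I/3$, the weights on $V_0$ satisfy $|w_l|\le C/\Delta$, and $B_0$ has singular values $1+o(1)$.

Condition on the positions and edges within $V_0$. For $j\in V_1\cup\dots\cup V_6$, write $z_j=B_0x_j+\epsilon_j$. The pairs $(x_j,\epsilon_j)$ are independent and identically distributed, with
$$\mathbb E[\epsilon_j\mid x_j]=0,\qquad\mathbb E|\epsilon_j|^4\le C(\Delta^{-2}+\Delta^{-3})\le C\sigma^4 .$$
Let $G=\mathbb Ez_jz_j^T$, $H=\mathbb E\epsilon_j\epsilon_j^T$ and $H_a=m^{-1}\sum_{j\in V_a}z_j\epsilon_j^T$. Then $G\succeq(1-o(1))\kappa I$ and $\|H\|\le C\sigma^2$. Chebyshev's inequality gives
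$$G_a-G=O_P(n^{-1/2}),\qquad H_a-H=O_P(\sigma n^{-1/2}).$$

Substituting $x_j=B_0^{-1}(z_j-\epsilon_j)$ gives the identity
$$B_a=(I-G_a^{-1}H_a)B_0^{-T}.$$
The first bound follows with $B=(I-G^{-1}H)B_0^{-T}$. The second follows from $\rho\sum_j|w_j|^2=\operatorname{tr}(G_a^{-1})/(m\rho)$. The third follows from $\mathbb E|z_j|^4\le C$ and Markov's inequality. ∎

### 6.4 The measurement error correction

In this subsection we condition on $\mathcal E$ and assume the event of Lemma 3. The operators $\mathcal D_i^a$ are then independent over the pairs $(i,a)$. Write
$$y_i=Bx_i,\qquad\xi_i^a(f)=\mathcal D_i^af-\mathbb E\mathcal D_i^af,\qquad\phi_r(v)=r^{-d}(1+|v|/r)^{-d-1}.$$
Let $\mathcal H=\{g:\|g\|_\beta\le2L\}$. Since convolution with $K_r$ reproduces polynomials, $\|g-g_r\|_\infty\le Cr^\beta$ on $\mathcal H$. Since $\tau\ge n^{-3/4}$, our assumption on $\beta$ gives
$$h\ge n^{-3/8},\qquad h^{-k}\le\sqrt n,\qquad h^\beta\le C\tau. \tag{5}$$

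**Lemma 4.** *For $h/2\le r\le1$, $u\in\mathbb R^d$ and $g\in\mathcal H$,*
$$\big\|\xi_i^a\big(K_r(\cdot-u)\big)\big\|_{L^2}\le C\,\frac\sigma r\,e^{9C_0\sigma^2/r^2}\phi_r(y_i-u), \tag{6}$$
$$|\mathbb E\mathcal D_i^ag_h-g_h(y_i)|\le C\sigma/\sqrt n. \tag{7}$$

**Proof.** We use the following fact. Let $\Phi$ be an entire function with values in $\mathbb C$ or in $L^2$, whose norm is at most $M$ on the complex ball $|\omega|\le3/r$. Cauchy's estimates and $d+1$ integrations by parts give
$$\Big\|\int\hat K(r\omega)\Phi(\omega)e^{\mathrm i\omega^Tv}\,d\omega\Big\|\le CM\phi_r(v). \tag{8}$$

Put $p_j=\rho x_i^Tx_j$, $y=B_ax_i=\sum_jp_jw_j$ and $s_j=\mathrm i\omega^Tw_j$. Define
$$\Psi(\omega)=\prod_{j\in V_a}\Psi_j,\qquad\Psi_j=(1+A_{ij}s_j)e^{-p_js_j}.$$
By Fourier inversion,
$$\mathcal D_i^aK_r(\cdot-u)=(2\pi)^{-d}\int\hat K(r\omega)\Psi(\omega)e^{\mathrm i\omega^T(y-u)}\,d\omega. \tag{9}$$

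For complex $\omega$, let $V=\sum_jp_j|s_j|^2\le C_0\sigma^2|\omega|^2$. Then
$$\mathbb E|\Psi_j|^2=\big(1+2p_j\operatorname{Re}s_j+p_j|s_j|^2\big)e^{-2p_j\operatorname{Re}s_j}\le e^{p_j|s_j|^2}.$$
Since $p_j|s_j|\le\sqrt V$, we also have $\operatorname{Var}\Psi_j\le p_j|s_j|^2e^{2\sqrt V}$. Telescoping $\prod_j\mathbb E|\Psi_j|^2-\prod_j|\mathbb E\Psi_j|^2$ gives
$$\operatorname{Var}\Psi\le Ve^{V+2\sqrt V}\le Ve^{2V+1}.$$
Apply (8) to $\Psi-\mathbb E\Psi$. Since $|y-y_i|\le r$, this proves (6).

For the bias, note that $|(1+z)e^{-z}-1|\le|z|^2$ when $|z|\le1$, and that $\sum_jp_j^2|s_j|^2\le C_0|\omega|^2/n$. By (5),
$$|\mathbb E\Psi(\omega)-1|\le C|\omega|^2/n\qquad\text{for complex }|\omega|\le4/h .$$
Taylor's formula with integral remainder therefore gives
$$\mathbb E\Psi(\omega)=1+\sum_{l,l'}\omega_l\omega_{l'}\Phi_{ll'}(\omega).$$
The $\Phi_{ll'}$ are entire and, by Cauchy's estimates, bounded by $C/n$ on $|\omega|\le3/h$. By (8), the inverse Fourier transform of $\hat K(h\omega)\Phi_{ll'}(\omega)$ has $L^1$ norm at most $C/n$.

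Take expectations in (9) with $r=h$, integrate against $g(u)$, and move the two derivatives onto $g$. Its weak second derivatives are bounded, since $\beta\ge2$. This gives $|\mathbb E\mathcal D_i^ag_h-g_h(y)|\le C/n$. Finally, $g_h$ is $C$-Lipschitz, $|y-y_i|\le C\sigma/\sqrt n$, and $1/n\le\sigma/\sqrt n$. This proves (7). ∎

We next decompose $g_h$ by scale. Let $r_l=2^lh$ for $0\le l\le J$, where $1/2<r_J\le1$. Put $f_l=g_{r_l}-g_{r_{l+1}}$ for $l<J$, and $f_J=g_{r_J}$. Then $g_h=\sum_lf_l$, $\|f_l\|_\infty\le Cr_l^\beta$, and $f_l=K_{r_l/2}*f_l$. Hence
$$\xi_i^a(g_h)=\sum_l\int f_l(u)\,\xi_i^a\big(K_{r_l/2}(\cdot-u)\big)\,du. \tag{10}$$
Define the effective noise level
$$\bar\sigma=\sigma\sum_lr_l^{1/2}e^{36C_0\sigma^2/r_l^2}\ \ge\ \sigma/2 .$$
We claim that
$$\Big\|\sup_{g\in\mathcal H}|\xi_i^a(g_h)|\Big\|_{L^2}\le C\bar\sigma,\qquad\frac{\bar\sigma^2}{\sqrt n}\le C\tau^2. \tag{11}$$

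The first bound follows from (6), (10) and Minkowski's inequality. For the second, the choice of $h$ gives $e^{36C_0\sigma^2/h^2}\le n^{1/(12\beta)}$. Splitting the sum at $r_l=\sigma$ yields
$$\bar\sigma\le C\sigma\big(1+\sigma^{1/2}n^{1/(12\beta)}\big).$$
If $\sigma\le n^{-1/(6\beta)}$, then $\bar\sigma\le C\sigma$, which suffices. Otherwise $\tau^2\ge n^{-1/3}(\log n)^{-\beta}$, whereas $\bar\sigma^2/\sqrt n\le Cn^{-5/12}$. This proves (11).

Define $R(g)\ge0$ by
$$R(g)^2=\frac1m\sum_{i\in V_*}|g_h(y_i)|^2 .$$

**Lemma 5.** *Suppose all $y_i$, $i\in V_*$, lie on $\mathcal M_{g^*}$ for some $g^*\in\mathcal G(2L)$. There is a random variable $W\ge0$ with $\mathbb EW\le C$ such that*
$$|Q(g)-R(g)^2|\le W\tau\,(R(g)+\tau)\quad\text{for all }g\in\mathcal H .$$

**Proof.** We may sum over coordinates, so it suffices to treat scalar $g$.

*Step 1: a maximal inequality.* Let $\gamma_i\ge0$ be deterministic weights. Split the $y_i$ into at most $Cr^{-k}$ cells of diameter at most $r$, using Lemma 1(b). Within a cell, the functions $\phi_r(y_i-\cdot)$ are comparable. Therefore
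$$\int\Big(\sum_i\gamma_i\phi_r(y_i-u)^2\Big)^{1/2}du\le C\sum_{\text{cells}}\Big(\sum_{i\in\text{cell}}\gamma_i\Big)^{1/2}\le Cr^{-k/2}\Big(\sum_i\gamma_i\Big)^{1/2}.$$

Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^m$, possibly random but independent of $\xi^a=(\xi_i^a)_i$. Suppose that
$$\mathbb E\|\zeta\|_*\le\Big(\sum_i\gamma_i\,\mathbb E\zeta_i^2\Big)^{1/2} \tag{12}$$
whenever $\zeta$ has independent centred coordinates and is independent of the seminorm. Apply the triangle inequality to (10), and then use (12), (6) and the integral bound above. Scale $r_l$ contributes at most
$$C\sigma\, r_l^{\beta-1-k/2}\,e^{36C_0\sigma^2/r_l^2}\Big(\sum_i\gamma_i\Big)^{1/2}.$$
Since $\beta-1-k/2\ge1/2$, we obtain
$$\mathbb E\sup_{g\in\mathcal H}\|\xi^a(g_h)\|_*\le C\bar\sigma\Big(\sum_i\gamma_i\Big)^{1/2}. \tag{13}$$

*Step 2: products of two noise terms.* For fixed $v\in\mathbb R^m$, the seminorm $|v^T\zeta|$ satisfies (12) with $\gamma_i=v_i^2$. So $\mathbb E\sup_g|v^T\xi^1(g_h)|\le C\bar\sigma|v|$.

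It follows that the random seminorm $\sup_g|\zeta^T\xi^1(g_h)|$ satisfies (12) with $\gamma_i=C\bar\sigma^2$. Applying (13) to $\xi^2$ gives
$$\mathbb E\sup_g\frac1m\big|\xi^1(g_h)^T\xi^2(g_h)\big|\le\frac{C\bar\sigma^2}{\sqrt m}\le C\tau^2. \tag{14}$$

*Step 3: products of signal and noise.* Consider the seminorm
$$\|\zeta\|_*=\sup_{g\in\mathcal H}\frac{|\sum_ig_h(y_i)\zeta_i|}{\sqrt m\,(R(g)+h^\beta)} .$$
Split the $y_i$ into $N\le Ch^{-k}\le C\sqrt n$ cells of diameter at most $h$. In each cell choose a point $y_\circ$, and let $P$ be the Taylor polynomial of $g$ of degree $\beta_0$ at that point. For $y_i$ in the cell,
$$g_h(y_i)-P(y_i)=\int K_h(y_i-u)\,(g-P)(u)\,du,\qquad|(g-P)(u)|\le C|u-y_\circ|^\beta .$$
Since $K$ decays faster than any power, these remainders are at most $Ch^\beta$. Taking absolute values inside the integral also gives
$$\mathbb E\sup_g\Big|\sum_{i\in\text{cell}}(g_h-P)(y_i)\,\zeta_i\Big|\le Ch^\beta\Big(\sum_{i\in\text{cell}}\mathbb E\zeta_i^2\Big)^{1/2}.$$
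The sum of these bounds over the cells is at most $Ch^\beta(N\sum_i\mathbb E\zeta_i^2)^{1/2}$.

The vector of polynomial values has norm at most $C\sqrt m(R(g)+h^\beta)$. It lies in a subspace of dimension at most $CN$ that does not depend on $g$. If $\Pi$ is the orthogonal projection onto that subspace, then $\mathbb E|\Pi\zeta|^2=\sum_i\Pi_{ii}\mathbb E\zeta_i^2$.

Thus (12) holds with $\gamma_i=C(\Pi_{ii}+N/m)$, and $\sum_i\gamma_i\le CN$. By (13), (5) and (11),
$$\mathbb E\sup_g\frac{|\frac1m\sum_ig_h(y_i)\,\xi_i^a(g_h)|}{R(g)+\tau}\le C\bar\sigma\sqrt{N/m}\le C\tau. \tag{15}$$

*Step 4: bias terms.* Write $\mathcal D_i^ag_h=g_h(y_i)+\mu_i^a+\xi_i^a(g_h)$. By (7), $|\mu_i^a|\le C\sigma/\sqrt n\le C\tau$. The terms of $Q(g)$ containing a factor $\mu_i^a$ total at most
$$C\tau(R(g)+\tau)+\frac{C\sigma}{m\sqrt n}\sum_{a=1}^2\sum_i\sup_g|\xi_i^a(g_h)| .$$
By (11), the last term has expectation at most $C\tau^2$. The other terms of $Q(g)-R(g)^2$ are covered by (14) and (15). ∎

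### 6.5 Proof of Theorem 3

Work on the event of Lemma 3, and write $\hat R=R(\hat g)$. Condition on $\mathcal E$ and on the edges from $V_*$ to $V_1\cup V_2$. Then $\hat g$ is fixed, and the operators in $T$ are independent. Under either hypothesis, (7) and (11) give
$$|\mathbb ET-\hat R^2|\le C\tau(\hat R+\tau),\qquad\operatorname{Var}T\le\frac Cm\big(\bar\sigma^2(\hat R^2+\tau^2)+\bar\sigma^4\big)\le C\tau^2(\hat R+\tau)^2 .$$
So, outside an event of probability $\alpha/4$,
$$|T-\hat R^2|\le C\tau(\hat R+\tau). \tag{16}$$

**Under the null.** Let $F(\mathcal M_g)=1$ with $g\in\mathcal G(L)$. The singular values of $B$ tend to $1$, so $g^*=g\circ B^{-1}$ belongs to $\mathcal G(2L)$. It vanishes at every $y_i$, so $R(g^*)\le Ch^\beta\le C\tau$. Lemma 5 and the choice of $\hat g$ give
$$\hat R^2-W\tau(\hat R+\tau)\le Q(\hat g)\le Q(g^*)+\tau^2\le C(1+W)\tau^2 .$$
Therefore
$$\hat R\le C(1+W)\tau. \tag{17}$$
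By Markov's inequality, $W\le C$ outside an event of probability $\alpha/4$. Together with (16), this gives $T\le C_1\tau^2$ with probability at least $1-\alpha$, for a suitable $C_1$.

**Under the alternative.** Let $F\in H_1(C_2\tau)$ with $C_2\ge1$. The map $\hat g\circ B$ belongs to $\mathcal G(4L)$. By Lemma 2 and the bound $\|\hat g-\hat g_h\|_\infty\le C\tau$, with probability $1-o(1)$,
$$\hat R\ge(cC_2-C)\tau .$$
Here $c$ and $C$ do not depend on $C_2$. For large $C_2$, (16) gives $T>C_1\tau^2$ with probability at least $1-\alpha$. ∎

### 6.6 Proof of Theorem 4

Since $\Delta\ge\sqrt n$, we have $\sigma^2\le\sigma n^{-1/4}\le\tau\le2\sigma n^{-1/4}$. Lemma 3 holds for every $\alpha$, so we may work on its event. Condition on $\mathcal E$, on $I$, and on the edges from $V_*$ to $V_1\cup V_2$.

For $3\le a\le6$, let $\zeta_i^a=Z_i^a-B_ax_i$. These vectors are independent and centred, and $\mathbb E|\zeta_i^a|^4\le C\sigma^4$ by Lemma 3. With $J_i=D\hat g(y_i)$, Taylor's formula gives
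$$Y_i^a=\hat g(y_i)+J_i\zeta_i^a+\varrho_i^a,\qquad\mathbb E|\varrho_i^a|^2\le C(\sigma^4+\sigma^2/n)\le C\sigma^4. \tag{18}$$

The covariance matrix of $\zeta_i^a$ is
$$\Sigma_i^a=\frac1{m\rho}\,G_a^{-1}\Big[\frac1m\sum_{j\in V_a}x_i^Tx_j\,(1-\rho x_i^Tx_j)\,z_jz_j^T\Big]G_a^{-1}.$$
By the assumption on inner products, its eigenvalues have order $\sigma^2$. The bracket is a quadratic polynomial in $x_i$. Given the data within $V_0$, its coefficients are averages of independent terms with bounded variances and with the same law in every block. Hence
$$\max_{i,a,a'}\|\Sigma_i^a-\Sigma_i^{a'}\|=o_P(\sigma^2). \tag{19}$$

**(A)** By (17), the bound $\|\hat g-\hat g_h\|_\infty\le C\tau$, and the randomness of $I$,
$$\sum_{i\in I}|\hat g(y_i)|^2=O_P(m'\tau^2).$$
So all but $o_P(m')$ of the indices in $I$ have $|\hat g(y_i)|\le1/(4L)$, and hence $s_{\min}(J_i)\ge1/(4L)$.

The variables $\langle J_i\zeta_i^3,J_i\zeta_i^4\rangle$ are independent and centred, with fourth moments at most $C\sigma^8$. Their total variance is
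$$v_n=\sum_{i\in I}\operatorname{tr}\big(J_i\Sigma_i^3J_i^TJ_i\Sigma_i^4J_i^T\big)\asymp m'\sigma^4 .$$
By Lyapunov's theorem, their sum divided by $\sqrt{v_n}$ converges to $N(0,1)$.

Put $u_i^a=\hat g(y_i)+\varrho_i^a$, so that $\sum_{i\in I}\mathbb E|u_i^a|^2=O_P(m'\tau^2)$. The sums of $\langle u_i^3,J_i\zeta_i^4\rangle$ and of $\langle J_i\zeta_i^3,u_i^4\rangle$ are centred, with variance $O_P(m'\tau^2\sigma^2)=o_P(v_n)$. The sum of $\langle u_i^3,u_i^4\rangle$ is $O_P(m'\tau^2)$, which is $o_P(\sqrt{v_n})$ because $m'=o(n)$. Thus $v_n^{-1/2}\sum_{i\in I}\langle Y_i^3,Y_i^4\rangle$ converges to $N(0,1)$.

In the denominator of $T^*$, the terms $\hat g(y_i)$ cancel. By (18), each inner product there differs from $\langle J_i(\zeta_i^3-\zeta_i^5),J_i(\zeta_i^4-\zeta_i^6)\rangle$ by $O(\sigma^3)$ in $L^2$. By (19), the fourth moment bound and Chebyshev's inequality, the sum of their squares is $(4+o_P(1))v_n$. This proves (A).

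**(B)** Let $R_I^2=m'^{-1}\sum_{i\in I}|\hat g(y_i)|^2$. Lemma 2 and the hypothesis give $\sqrt{m'}R_I^2/\sigma^2\to\infty$ in probability. In particular, $\sigma^2=o_P(R_I)$.

By (18), the sum $\sum_{i\in I}\langle Y_i^3,Y_i^4\rangle$ has conditional mean $(1+o_P(1))m'R_I^2$. Its conditional variance is at most $Cm'(\sigma^2R_I^2+\sigma^4)$, which is $o_P(m'^2R_I^4)$. The denominator of $T^*$ is $O_P(\sqrt{m'}\sigma^2)$, because $\hat g$ is $2L$-Lipschitz and the $Z_i^a$ differ by $O(\sigma)$ in $L^2$. Hence $T^*\to\infty$ in probability. ∎
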